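# Strongest Tractable Consequences of Path and Tree Queries under Primary Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be certified in polynomial time about a query whose consistent answers are hard to compute. For Boolean queries $Q$ and $P$, where $Q$ implies $P$, the problem $\mathsf{GAP}(Q,P)$ asks to distinguish databases in which every primary-key repair satisfies $Q$ from those in which some repair falsifies $P$. Keys have a single attribute, and $Q$ is a *regular tree query*, a class that contains path queries, regular path queries, and rooted tree queries. We construct from $Q$ a consequence $Q^*$ whose consistent answer is computable in polynomial time. For every homomorphism-preserved consequence $P$ of $Q$, we show that $\mathsf{GAP}(Q,P)$ is in **PTIME** if $Q^*$ implies $P$, and is **coNP**-hard otherwise. When both queries are path queries, the gap problem has the same complexity as consistent query answering for the weaker query, however long the stronger one is. This last result holds outside one explicit family of **PTIME**-complete queries, for which we prove only **NL**-hardness.

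## 1 Introduction

A database that violates its primary keys describes many consistent databases at once. These are its *repairs*, obtained by keeping one fact for each key value of each relation. Consistent query answering (CQA) [1] accepts a Boolean query only if it is true in all of them.

> **Problem:** $\mathsf{CERTAINTY}(Q)$
> **Input:** A database instance $\mathbf{db}$.
> **Question:** Is $Q$ *certain*, that is, true in every repair of $\mathbf{db}$?

Koutris, Ouyang, and Wijsen [10] proved that for path queries this problem is in **FO**, **NL**-complete, **PTIME**-complete, or **coNP**-complete. They later determined the **FO** and **PTIME** boundaries for rooted tree queries [11].

Their polynomial-time algorithm for paths has a feature that the classification leaves unused: it can be run on *every* path query $q$, including the hard ones. It then decides a weaker query, given by an automaton that may "rewind" $q$. So whenever $q$ is certain, the algorithm certifies a consequence of $q$. Could another algorithm certify more? Is there a strongest consequence that can be certified? These questions lead to a promise problem, for queries such that $Q$ implies $P$.

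> **Problem:** $\mathsf{GAP}(Q,P)$
> **Input:** A database instance $\mathbf{db}$.
> **Output:** "Yes" if $Q$ is certain; "no" if $P$ is not certain; either answer otherwise.

Our main result classifies these problems for the regular tree queries defined in Section 2. All keys consist of one attribute.

**Theorem 1.** *From every regular tree query $Q$, one can construct a consequence $Q^*$ of $Q$ such that $\mathsf{CERTAINTY}(Q^*)$ is in **PTIME** and the following holds. For every homomorphism-preserved consequence $P$ of $Q$, the problem $\mathsf{GAP}(Q,P)$ is in **PTIME** if $Q^*$ implies $P$, and is **coNP**-hard otherwise. It is decidable which case applies when $P$ is a union of conjunctive queries or a regular tree query.*

Thus, unless **PTIME** = **NP**, the query $Q^*$ is the strongest tractable consequence of $Q$ among all homomorphism-preserved queries. Under the same assumption, a gap is tractable only when a tractable query lies inside it. The query $P$ need not be tree-shaped, or even computable.

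**Example 1.** Write path queries as words, and let $q=ARRX$, which is **coNP**-complete [10]. The algorithm of [10] certifies a path in $AR^{\ge2}X$. This is not optimal, because the consequence $ARX\lor ARRX$ is tractable as well. We will see that nothing more can be gained:
$$q^*\;\equiv\;ARRX\;\lor\;\bigl(ARX\land AR^{\ge3}X\bigr),$$
where the two conjuncts may be matched anywhere. In contrast, for every fixed $k\ge 2$, it is **coNP**-hard to certify that every repair has an $ARRX$-path or some $AR^jX$-path with $3\le j\le k$, even if $ARRX$ is promised to be certain. ∎

Our second result, Theorem 3, concerns two path queries $p$ and $q$ such that $p$ is a factor of $q$. One might expect $\mathsf{GAP}(q,p)$ to become easier as $q$ grows. We show that it remains as hard as $\mathsf{CERTAINTY}(p)$, except possibly for one family of **PTIME**-complete queries $p$. For example, unless **PTIME** = **NP**, every sound polynomial-time test for the certainty of $ARRX$ fails, for every $k$, on some instance in which each repair contains *all* path patterns of length $k$.

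**Organization.** Section 2 fixes the terminology, and Section 3 defines $Q^*$ and states the classification. Section 4 collects the results on words that we need. Sections 5 and 6 prove the upper and lower bounds. Section 7 reviews related work, and Section 8 lists what remains open.

## 2 Preliminaries

**Instances and repairs.** The schema is finite, and the first position of every relation name is its primary key. An *instance* $\mathbf{db}$ is a finite set of facts, and $\mathsf{adom}(\mathbf{db})$ is its set of constants. The *block* $R(\underline c,*)$ consists of the $R$-facts with key $c$. An instance is *consistent* if no block has two facts. A *repair* selects one fact from each nonempty block.

**Queries.** All queries are Boolean. We say that $Q$ *implies* $P$, or that $P$ is a *consequence* of $Q$, if every consistent instance satisfying $Q$ satisfies $P$. A query is *homomorphism-preserved* if, for some finite set $K$ of constants, its truth is preserved by all homomorphisms that fix $K$. Unions of conjunctive queries and Datalog queries are examples.

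**Regular tree queries.** A *regular tree query* has a finite set of unary predicates, called *states*, and a finite set of rules of two kinds.

- A *leaf rule* makes a state true of all constants, or of one given constant.
- An *$R$-rule* has the following form, with distinct variables and $n\ge0$:
$$s(x)\leftarrow R(\underline x,y_1,\dots,y_n),\ t_1(y_1),\dots,t_n(y_n).$$

For an $R$-rule $e$, we write $\mathsf{head}(e)$ for the state $s$. There is a *start state* $s_0$, which has no leaf rule. The query is true if $s_0(c)$ can be derived for some $c$.

A rooted tree query of [11] is obtained by taking one state per vertex. A finite automaton that rejects the empty word gives a *regular path query*, with one rule per transition and one leaf rule per accepting state. The class is closed under finite unions.

**Path queries.** A *path* with *trace* $R_1\cdots R_k$ is a sequence of facts $R_1(\underline{c_0},c_1),\dots,R_k(\underline{c_{k-1}},c_k)$, whose constants need not be distinct. The *path query* $p=R_1\cdots R_k$ asks for a path with that trace. The following conditions are from [10].

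- $\mathcal C_1$: if $p=uRvRw$, then $p$ is a prefix of $uRvRvRw$.
- $\mathcal C_3$: if $p=uRvRw$, then $p$ is a factor of $uRvRvRw$.
- $\mathcal C_2$: $\mathcal C_3$ holds, and if $p=uRv_1Rv_2Rw$ for three consecutive occurrences of $R$, then $v_1=v_2$ or $Rw$ is a prefix of $Rv_1$.

By [10, Theorem 3], $\mathsf{CERTAINTY}(p)$ is in **FO** under $\mathcal C_1$, in **NL** under $\mathcal C_2$, and in **PTIME** under $\mathcal C_3$. If these conditions fail, it is **NL**-hard, **PTIME**-hard, and **coNP**-hard, respectively.

**Promise problems.** A gap problem is *in* a complexity class if some problem of that class accepts all its "yes"-instances and rejects all its "no"-instances. A reduction to a gap problem must always output a "yes"-instance or a "no"-instance. We use polynomial-time many-one reductions for **coNP**-hardness, and first-order reductions otherwise. Queries are fixed throughout.

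## 3 The Complexity Classification

**Definition 1 (Rankings).** A *ranking* $\le$ of a regular tree query $Q$ consists of a linear order on the $R$-rules, for every relation name $R$. The regular tree query $Q^{\le}$ has the same states, start state, and leaf rules as $Q$. For all $R$-rules $e'\le e$, it has a rule $[e,e']$ with the head of $e$ and the body of $e'$. Finally,
$$Q^*:=\bigwedge_{\le}Q^{\le},$$
where the conjunction ranges over all rankings. ∎

Since $[e,e]=e$, the query $Q$ implies $Q^*$. If $Q$ is a path query whose rules are ranked from left to right, then $Q^{\le}$ is the query defined by the rewinding automaton of [10].

**Example 2.** The query $ARRX$ has two $R$-rules, and hence two rankings. Ranking them from left to right gives $AR^{\ge2}X$. The opposite ranking gives $ARX\lor ARRX$. Their conjunction is equivalent to the query displayed in Example 1. The disjoint union of an $ARX$-path and an $AR^{k+1}X$-path satisfies this conjunction, which yields the hardness claim of that example by the next theorem. ∎

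**Theorem 2.** *Let $Q$ be a regular tree query, and $P$ a homomorphism-preserved consequence of $Q$.*

1. *$\mathsf{CERTAINTY}(Q^*)$ is in **PTIME**. It solves $\mathsf{GAP}(Q,P)$ if $Q^*$ implies $P$.*
2. *If $Q^*$ does not imply $P$, then $\mathsf{GAP}(Q,P)$ is **coNP**-hard.*

To obtain Theorem 1, it remains to decide whether $Q^*$ implies $P$. A derivation of the start state unfolds into a tree-shaped instance. In it, every node is a fresh constant, except for leaves whose rule names a constant. Taking one such instance per ranking, on disjoint fresh constants, gives a consistent model of $Q^*$. Every model of $Q^*$ receives a homomorphism from a model of this form, so it suffices to test $P$ on these models. The tuples of derivation trees form a regular tree language. If $P$ is a union of conjunctive queries or a regular tree query, its truth is expressible over these trees in monadic second-order logic, and the test is decidable [16].

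For $P=Q$, Theorem 2 gives a semantic form of the **PTIME**/**coNP** boundaries of [10, 11]. For two path queries, the criterion becomes explicit and can be refined.

**Definition 2.** A path query is *exceptional* if it equals $uwuuy$, where $u$ and $w$ are nonempty, $uw$ has no repeated letter, and $y$ is a nonempty prefix of a power of $u$. The shortest example is $RSRRR$. ∎

**Theorem 3.** *Let $p$ and $q$ be path queries such that $p$ is a factor of $q$. Then $\mathsf{GAP}(q,p)$ is in **FO**, **NL**, or **PTIME** if $p$ satisfies $\mathcal C_1$, $\mathcal C_2$, or $\mathcal C_3$, respectively. Moreover:*

1. *if $p$ violates $\mathcal C_3$, then $\mathsf{GAP}(q,p)$ is **coNP**-hard;*
2. *if $p$ satisfies $\mathcal C_3$ and violates $\mathcal C_1$, then $\mathsf{GAP}(q,p)$ is **NL**-hard; and*
3. *if $p$ satisfies $\mathcal C_3$, violates $\mathcal C_2$, and is not exceptional, then $\mathsf{GAP}(q,p)$ is **PTIME**-hard.*

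The upper bounds follow from [10], because $\mathsf{CERTAINTY}(p)$ solves $\mathsf{GAP}(q,p)$. The lower bounds are specific to paths, as the next example shows.

**Example 3.** In the term notation of [11], let $p=T(T(t,\bot),T(\bot,t))$ with $t=T(\bot,\bot)$. Let $q$ be the complete binary tree with three levels of $T$-atoms, which implies $p$. By [11, Theorem 4.1 and Proposition 4.1], $\mathsf{CERTAINTY}(p)$ is **coNP**-complete and $\mathsf{CERTAINTY}(q)$ is in **FO**. Hence $\mathsf{GAP}(q,p)$ is in **FO**. ∎

## 4 Combinatorics of Words

An *$R$-syllable* is a word $Ru$ such that $R$ does not occur in $u$. Every word factors uniquely into an $R$-free word followed by $R$-syllables. A syllable of this factorization is *complete* if it is not the last one, that is, if it is followed by $R$. Two words are *comparable* if one is a prefix of the other.

A language $M$ has the *exchange property* if, for every letter $R$,
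$$uRv\in M\ \text{ and }\ u'Rv'\in M\quad\Longrightarrow\quad uRv'\in M\ \text{ or }\ u'Rv\in M.$$

The following two lemmas are proved in Appendix A.

**Lemma 1.** *Let $M$ be a nonempty language with the exchange property. If $p$ is a factor of every word of $M$, then $p$ satisfies $\mathcal C_3$.*

**Lemma 2.** *Let $p$ satisfy $\mathcal C_3$, and let $R$ be its first letter.*

1. *If $p$ violates $\mathcal C_1$, then its first $R$-syllable $a$ is complete, and $p$ is not a prefix of a power of $a$.*
2. *If $p$ violates $\mathcal C_2$, then $p=abc$, where $a$ and $b$ are distinct $R$-syllables without repeated letters, and $c$ starts with $R$ and is not comparable with $aR$. Moreover, if $p$ is not exceptional, then $b$ is not a prefix of $a$.*

## 5 Complexity Upper Bounds

The algorithm is the fixpoint algorithm of [10, 11]. The only change is that the ranking is arbitrary.

**Lemma 3.** *For every ranking $\le$, the problem $\mathsf{CERTAINTY}(Q^{\le})$ is in **PTIME**.*

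*Proof.* Let $N$ be a set of pairs $\langle c,s\rangle$, where $c\in\mathsf{adom}(\mathbf{db})$ and $s$ is a state. The *rank* of a fact $R(\underline c,d_1,\dots,d_n)$ is the least $R$-rule whose body states $t_1,\dots,t_n$ satisfy $\langle d_i,t_i\rangle\in N$ for all $i$. If there is no such rule, the rank is $\infty$. Ranks can only decrease when $N$ grows.

Initialize $N$ with the pairs given by the leaf rules, and apply the following step until nothing changes:

> If $e$ is an $R$-rule, and $R(\underline c,*)$ is a nonempty block all of whose facts have rank at most $e$, then add $\langle c,\mathsf{head}(e)\rangle$ to $N$.

This takes polynomial time. We claim that $\langle c,s\rangle\in N$ if and only if $Q^\le$ derives $s(c)$ in every repair.

($\Rightarrow$) Use induction on the order of insertion. When $\langle c,\mathsf{head}(e)\rangle$ is added, every repair contains a fact of $R(\underline c,*)$ of some rank $e'\le e$. The rule $[e,e']$ applies to that fact.

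($\Leftarrow$) Let $\mathbf r^*$ select in each block a fact of maximum final rank. We show by induction on derivations in $\mathbf r^*$ that every derived pair is in $N$. Leaf rules are immediate. If $[e,e']$ is applied to a fact $f$, then $f$ has rank at most $e'\le e$ by the induction hypothesis. So does every fact in the block of $f$, and hence the derived pair is in $N$.

It follows that $Q^\le$ is certain if $N$ contains a pair $\langle c,s_0\rangle$. Otherwise, $\mathbf r^*$ falsifies $Q^\le$. ∎

A conjunction is certain exactly when each conjunct is certain, and the number of rankings does not depend on the input. This proves Theorem 2(1).

## 6 Complexity Lower Bounds

### 6.1 coNP-Hardness

We use the theorem of Dinur, Regev, and Smyth [5]; see also [17]. For every fixed $k\ge2$, it is **NP**-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $k$-colorable. Here a hypergraph is *$k$-colorable* if some $k$-coloring leaves no edge monochromatic.

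A $k$-coloring is *rainbow* if every edge contains all $k$ colors. The next statement is known in stronger forms [9], and we include a short derivation.

**Lemma 4.** *For every fixed $k\ge2$, it is **NP**-hard to distinguish hypergraphs that have a rainbow $k$-coloring from hypergraphs that are not $k$-colorable.*

*Proof.* Given a 3-uniform hypergraph $G=(V,E)$, define $G_t$ on $V^t$ as follows. Let $G_1=G$. The edges of $G_{t+1}$ are the sets $\bigcup_{v\in H}\{v\}\times H_v$, where $H\in E$ and each $H_v$ is an edge of $G_t$. For fixed $t$, the size of $G_t$ is polynomial.

Suppose that $\sigma$ is a proper 2-coloring of $G$, and color $(v_1,\dots,v_t)$ with $(\sigma(v_1),\dots,\sigma(v_t))$. By induction, every edge of $G_t$ contains all $2^t$ colors. Merging colors gives a rainbow $k$-coloring of $G_k$.

Suppose that $G$ is not $k$-colorable, and consider a $k$-coloring of $G_{t+1}$. By induction, each set $\{v\}\times V^t$ contains a monochromatic set $\{v\}\times H_v$, where $H_v$ is an edge of $G_t$. Give its color to $v$. A monochromatic edge of $G$ now yields a monochromatic edge of $G_{t+1}$. ∎

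*Proof of Theorem 2(2).* Fix a consistent instance $\mathbf m$ that satisfies $Q^*$ and falsifies $P$. Let $k\ge2$ be at least the number of rules of $Q$. Let $D$ be one more than the number of pairs $\langle z,s\rangle$ with $z\in\mathsf{adom}(\mathbf m)$ and $s$ a state. Fresh constants are chosen outside $\mathsf{adom}(\mathbf m)$ and outside the constants fixed by the two queries.

Given a hypergraph $G$ as in Lemma 4, we build $\mathbf{db}$ in rounds $0,\dots,D$. We also create *bundles*. A bundle is a pair $(B,z)$, where $B$ is a nonempty set of constants and $z\in\mathsf{adom}(\mathbf m)$. Informally, it asks that some element of $B$ imitate $z$.

Round 0 creates the bundles $(\{z\},z)$ and no facts.

In round $d+1$, an *$R$-offer* consists of a fact $R(\underline z,z_1,\dots,z_n)\in\mathbf m$ and bundles $(B_1,z_1),\dots,(B_n,z_n)$ from rounds at most $d$. Its *key* is $z$, and its *tuples* are the elements of $B_1\times\dots\times B_n$. For every $R$ and every sequence $o_1,\dots,o_k$ of $R$-offers, with repetitions allowed, take a fresh copy of $G$ and do the following:

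- for each vertex $y$ of the copy, add $R(\underline y,\bar c)$ for every tuple $\bar c$ of every $o_j$; and
- for each edge $H$ of the copy and each $j$, create the bundle $(H,z)$, where $z$ is the key of $o_j$.

Each round takes polynomial time, and $D$ is a constant. We treat the two promised cases.

**Case that $G$ has a rainbow $k$-coloring $\chi$.** Let $h$ be the identity on $\mathsf{adom}(\mathbf m)$. For a vertex $y$ in the copy for $o_1,\dots,o_k$, let $h(y)$ be the key of $o_{\chi(y)}$. Since $\chi$ is rainbow, every bundle $(B,z)$ contains an element that $h$ maps to $z$.

Suppose that $o_{\chi(y)}$ has the fact $R(\underline z,z_1,\dots,z_n)$ and the bundles $(B_i,z_i)$. In the block of $y$, select a fact $R(\underline y,c_1,\dots,c_n)$ with $c_i\in B_i$ and $h(c_i)=z_i$ for all $i$. These choices form a repair that $h$ maps homomorphically into $\mathbf m$. As $\mathbf m$ falsifies $P$, so does this repair. Hence $\mathbf{db}$ is a "no"-instance.

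**Case that $G$ is not $k$-colorable.** Let $\mathbf r$ be any repair. We will extract a ranking from it.

Let $X_d$ contain $\langle z,s\rangle$ if some bundle $(B,z)$ from a round at most $d$ has the following property: the original query $Q$ derives $s(c)$ in $\mathbf r$ for *every* $c\in B$. These sets increase with $d$, so $X_d=X_{d+1}$ for some $d<D$. Fix such a $d$, and write $X=X_d$. By round 0, $X$ contains all pairs on $\mathsf{adom}(\mathbf m)$ that are given by leaf rules.

Let $e,e'$ be $R$-rules, and let $t_1,\dots,t_n$ be the body states of $e'$. Say that $e$ *absorbs* $e'$ if, for every fact $R(\underline z,z_1,\dots,z_n)\in\mathbf m$,
$$\langle z_1,t_1\rangle,\dots,\langle z_n,t_n\rangle\in X\quad\Longrightarrow\quad\langle z,\mathsf{head}(e)\rangle\in X.$$

**Claim 1.** *Every nonempty set $F$ of $R$-rules has a member that absorbs all members of $F$.*

*Proof.* Suppose not. List $F$ as $e_1,\dots,e_k$, with repetitions if necessary. For every $j$, there is an index $\pi(j)$ such that $e_j$ does not absorb $e_{\pi(j)}$. Choose a fact of $\mathbf m$ that shows this, and let $z^j$ be its key. Then
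$$\langle z^j,\mathsf{head}(e_j)\rangle\notin X\qquad\text{for every }j.\tag{1}$$
The pairs required by the body of $e_{\pi(j)}$ are in $X_d$. The chosen fact, together with bundles witnessing these pairs, is an offer $o_j$ of round $d+1$.

Consider the copy of $G$ made for $o_1,\dots,o_k$ in that round. Color each vertex $y$ with an index $j$ such that the fact selected by $\mathbf r$ at $y$ uses a tuple of $o_j$. Then $Q$ derives the state $\mathsf{head}(e_{\pi(j)})$ at $y$.

Some edge $H$ is monochromatic, say with color $j$. Since $(H,z^{\pi(j)})$ is a bundle of round $d+1$, we obtain
$$\langle z^{\pi(j)},\mathsf{head}(e_{\pi(j)})\rangle\in X_{d+1}=X.$$
This contradicts (1). ◁

For each $R$, apply Claim 1 to the set of all $R$-rules, make the resulting rule the greatest, remove it, and repeat. This defines a ranking in which $e$ absorbs $e'$ whenever $e'\le e$.

By induction on derivations, $X$ contains $\langle z,s\rangle$ whenever $z\in\mathsf{adom}(\mathbf m)$ and $Q^\le$ derives $s(z)$ in $\mathbf m$. Since $\mathbf m$ satisfies $Q^*$, it satisfies $Q^\le$. So $X$ contains a pair $\langle z,s_0\rangle$. Bundles are nonempty, and therefore $\mathbf r$ satisfies $Q$. As $\mathbf r$ was arbitrary, $\mathbf{db}$ is a "yes"-instance. ∎

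*Proof of Theorem 3(1).* For each ranking, view $q^\le$ as a finite automaton. Its language $M_\le$ contains $q$.

This language has the exchange property. Indeed, suppose that accepting runs on $uRv$ and $u'Rv'$ read the displayed letter $R$ by the rules $[e_1,e_1']$ and $[e_2,e_2']$. By symmetry, assume $e_2\le e_1$. Then $e_2'\le e_1$, and the rule $[e_1,e_2']$ gives an accepting run on $uRv'$.

Since $p$ violates $\mathcal C_3$, Lemma 1 provides a word of $M_\le$ without the factor $p$. Take one such word per ranking. A disjoint union of simple paths with these traces is consistent, satisfies $q^*$, and falsifies $p$. Theorem 2(2) applies. ∎

### 6.2 NL-Hardness and PTIME-Hardness

We prove items 2 and 3 of Theorem 3 together, and call them the *NL case* and the *PTIME case*. The reductions of [10] are designed for $q=p$. For a longer query $q$, we apply a gadget repeatedly, from right to left in $q$.

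Take $R$ and $a$, and in the PTIME case also $b$ and $c$, from the corresponding item of Lemma 2. Extending $q$ on either side only removes "yes"-instances, so it suffices to prove hardness for an extension. The query $p$ contains a letter other than $R$, since powers of $R$ satisfy $\mathcal C_1$. We may therefore assume that $q=x_1\cdots x_n$ is a sequence of $R$-syllables in which $x_n$ is longer than $p$. Let $y_i=x_i\cdots x_n$.

Some indices $i$ are called *critical*, and the others *plain*.

- In the NL case, $i$ is critical if $x_i=a$. We let $j>i$ be the first index with $x_j\ne a$.
- In the PTIME case, $i$ is critical if the sequence $x_i,x_{i+1},\dots$ starts with one or more copies of $a$ followed by $b$. We let $j$ be the index of this $b$. We also let $s=x_i\cdots x_{\ell-1}$ be the longest initial sequence of syllables in $(a^+b)^+$.

Put $h=j-i$. The indices $j$ and $\ell$ are plain and at most $n$, and
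$$y_i=a^h\,y_j,\qquad\text{and in the PTIME case also}\qquad y_i=s\,y_\ell.\tag{2}$$

The input is a monotone Boolean circuit with given input values. AND gates have unbounded fan-in, and OR gates have fan-in two. Evaluating such circuits is **PTIME**-complete [8]. In the NL case, we allow only AND gates. Evaluation is then the complement of reachability in acyclic graphs, which is **NL**-complete.

**Construction.** For $i=n+1,n,\dots,1$, we create a set $J_i$ of fresh constants, called *joints*. All facts added at stage $i$ have keys that are fresh at that stage. An *$x$-path* is a path with trace $x$ whose inner constants are fresh, except for the sharing specified below. The set $J_{n+1}$ is a single joint without outgoing facts.

If $i$ is plain, then for each $g\in J_{i+1}$ we create a joint with an $x_i$-path to $g$. Such a joint $e$ has exactly one outgoing fact $R(\underline e,e')$. To give another joint $g'$ an *exit via $e$* means to add the fact $R(\underline{g'},e')$.

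If $i$ is critical, we create one gadget for every $e\in J_j$ in the NL case, and one for every $(e,f)\in J_j\times J_\ell$ in the PTIME case. The set $J_i$ consists of all joints of these gadgets. A gadget has the following parts.

- There is a joint for each gate and each input. Gates and true inputs have an exit via $e$. False inputs have no outgoing facts.
- An *initial path* of $h$ consecutive $a$-paths leads to the output gate. Its new joints have no exits.
- Each AND gate has an $a$-path to each of its arguments.
- Each OR gate $g=g_1\lor g_2$ has a *spine* $g=v_0,v_1,\dots,v_L=g_1$ and *rungs* $r_1,\dots,r_h$. Consecutive joints of the spine are connected by $a$-paths, and so are consecutive joints of $r_1,\dots,r_h,g_2$. Inner joints of the spine have an exit via $e$. Rungs have an exit via $f$.

It remains to connect the spine to the rungs. For each rung, reserve a separate stretch in the interior of the spine, and lay out the word $s$ along it as follows.

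- A syllable $a$ advances one step along the spine.
- A syllable $b$ other than the last adds a $b$-path from the current joint $v_t$ to $v_{t+2}$, and advances to $v_{t+2}$.
- The last syllable $b$ adds a $b$-path from the current joint to the rung.

The length $L$ depends only on $q$, and is chosen so that the stretches are at least two steps apart.

A joint $v_t$ from which a $b$-path starts is a *fork*. Its $a$-path and its $b$-path share the facts of the longest common prefix of $a$ and $b$. In particular, they share the first fact. As $b$ is not a prefix of $a$, the two paths diverge at an inner constant, unless $b=ad$ for a nonempty word $d$. In that case, $v_{t+1}$ has an outgoing $d$-path, and we call $v_{t+1}$ *split*.

Every $b$ in $s$ is preceded by an $a$. Hence the end of a $b$-path is neither a fork nor split. A split joint is entered, within its gadget, only from its fork.

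Only joints are keys of $R$-facts, and only $R$-facts can conflict. There are constantly many stages, each of which adds fixed patterns indexed by tuples of earlier constants and of circuit elements. The construction is therefore a first-order reduction. The next two lemmas establish its correctness.

**Lemma 5.** *If the circuit is true, then every repair satisfies $q$.*

*Proof.* Fix a repair. We show by downward induction on $i$ that some joint of $J_i$ starts a path with trace $y_i$. The step is immediate if $i$ is plain.

Let $i$ be critical. Choose $e$, and in the PTIME case $f$, by the induction hypothesis for $j$ and $\ell$. Suppose that no joint in their gadget starts a path with trace $y_i$. Call a joint *live* if the repair contains $h$ consecutive $a$-paths of the gadget that end in it.

By (2), a live joint cannot select an exit via $e$. If it is a gate or an inner joint of a spine, it therefore selects an $a$-path, and the end of that path is live.

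The output gate is live and true. We claim that every live true gate has a live true argument. For an AND gate, take the selected argument. For an OR gate, the whole spine is live, including $g_1$. All $a$-paths and $b$-paths leaving the spine joints $v_0,\dots,v_{L-1}$ then belong to the repair. So every rung is the end of a path with trace $s$ that starts at a joint. By (2), no rung selects its exit via $f$. The $h$ paths from $r_1$ to $g_2$ are thus selected, and $g_2$ is live as well.

Descending through the circuit, we reach a live true input. Its only fact is its exit via $e$, a contradiction. ∎

**Lemma 6.** *If the circuit is false, then some repair falsifies $p$.*

*Proof.* In every gadget, *mark* the joints of the initial path, the false gates and inputs, and the inner spine joints and rungs of false OR gates. A marked AND gate selects an $a$-path to a false argument. Every other marked joint selects its unique $a$-path, if it has one. All unmarked joints of gadgets select their exits. A path that leaves a marked joint meets only marked joints.

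A path with trace $p$ must start at a joint. We show by downward induction on $i$ that it cannot start in $J_i$. There are three cases.

*The joint selects an exit.* The paths that leave it by an $R$-fact have the same traces as those leaving a joint of an earlier stage. The induction hypothesis applies.

*The joint is marked.* In the NL case, every trace is a prefix of a power of $a$, and so differs from $p$. In the PTIME case, a path with trace $abc$ is at the end of a $b$-path after reading $ab$, because $c$ starts with $R$. That joint is not a fork, and its $a$-path ends in a joint that is not split. The remaining trace is therefore comparable with $aR$, whereas $c$ is not.

*The index $i$ is plain.* The first complete syllable of the path is $x_i$, or it is $x_id$ if the path reaches a split joint of $J_{i+1}$. We have $x_id\ne a$, because $b=ad$ has no repeated letter. Since $p$ starts with $aR$, it follows that $x_i=a$. This is impossible in the NL case.

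In the PTIME case, it follows that $i+1$ is plain and $x_{i+1}\ne b$. The second complete syllable of the path is $x_{i+1}$ or $x_{i+1}d$. For it to equal $b$, we would need $x_{i+1}=a$ and a split joint in $J_{i+2}$. But if $x_{i+1}=a$, then $i+2$ is plain, and $J_{i+2}$ has no split joints. ∎

This completes the proof of Theorem 3.

## 7 Related Work

The complexity of $\mathsf{CERTAINTY}(q)$ has been classified for self-join-free conjunctive queries [12], path queries [10], rooted tree queries [11], and two-atom queries [14]. Figueira et al. [6] give one fixpoint algorithm for the tractable self-join-free and path cases. All these results concern exact evaluation. We are not aware of an earlier classification of promise problems in CQA.

The closest works are [10, 11]. The algorithm of Section 5 and its minimal repair come from there. So do the idea of exits and the basic circuit reduction behind Section 6.2. The present paper adds the conjunction over all rankings, the proof of its optimality, and the lower bounds for arbitrary gaps between path queries.

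Best tractable approximations go back at least to the Horn bounds of Selman and Kautz [15]. They were studied for conjunctive query evaluation by Barceló, Libkin, and Romero [2]. Geerts, Pijcke, and Wijsen [7] study first-order under-approximations of consistent answers. Those works fix a syntactic class of approximations. The optimality of $Q^*$ holds against all polynomial-time algorithms, assuming **PTIME** ≠ **NP**. The formulation of $\mathsf{GAP}(Q,P)$ follows that of promise constraint satisfaction [3].

A repair can be viewed as a memoryless strategy in a game. The link between memoryless strategies and linear orders is known from Colcombet, Fijalkow, and Horn [4] and from Ohlmann [13]. Claim 1 is modeled on Ohlmann's idea of extracting an order from the choices made on sets of vertices. Here a rainbow hypergraph forces those choices in one case of the reduction and leaves them free in the other.

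## 8 Conclusion

Every regular tree query has an explicit tractable consequence $Q^*$. Certifying any homomorphism-preserved consequence that does not follow from $Q^*$ is **coNP**-hard. Between path queries, a gap leaves the classification of [10] unchanged, with one possible exception.

That exception is unresolved. For exceptional $p$, we know that $\mathsf{GAP}(q,p)$ is **NL**-hard and in **PTIME**, but not whether it is **PTIME**-hard for every $q$. Our gadget fails there because $b$ is a prefix of $a$. We have also not classified general gap problems inside **PTIME**. Finally, it is open whether a strongest tractable consequence exists when a variable of $Q$ may be the key of several atoms.

## A Proofs for Section 4

Let $p=uxw$, where $x$ is a complete $S$-syllable for some letter $S$. Following [10], this occurrence of $x$ is *left-repeating* if $u$ is a suffix of a power of $x$. It is *right-repeating* if $w$ is a prefix of a power of $x$. Call $p$ *repeating* if every complete syllable, for every letter, has at least one of these properties. The Repeating Lemma of [10, Appendix A] states that every word satisfying $\mathcal C_3$ is repeating.

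### A.1 Proof of Lemma 1

Let $m$ be a shortest word of $M$. Suppose that $m=m_0Rm_1Rm_2$ and $xRm_2\in M$. The exchange property gives $xRm_1Rm_2\in M$ or $m_0Rm_2\in M$. The latter word is shorter than $m$, so the former holds. Applying this observation from left to right yields the following.

> (∗) Choose nonoverlapping factors of $m$, each starting with $R$ and followed by $R$. Replacing each of them by any positive power of itself gives a word of $M$.

We first show that $p$ is repeating. Let $x$ be a complete syllable of $p$. In $m$, replace every complete occurrence of $x$ by $x^{2|p|+1}$. By (∗), the resulting word contains $p$. Each complete occurrence of $x$ in it is preceded or followed by $|p|$ copies of $x$. Hence the given occurrence in $p$ is left-repeating or right-repeating.

Now suppose that $p=uRvRw$ is not a factor of $p'=uRvRvRw$. Write $p=w_0x_1\cdots x_kz$, where $w_0$ is $R$-free and $x_1,\dots,x_k,z$ are $R$-syllables. Then $Rv=x_i\cdots x_j$ for some $i\le j$.

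If $x_i$ is right-repeating, then $p$ is a prefix of $p'$. If $x_j$ is left-repeating, then $p$ is a suffix of $p'$. So neither holds. The left-repeating syllables form an initial segment of $x_1,\dots,x_k$, and all of them equal $a:=x_i$. The others are right-repeating, and all of them equal $b:=x_j$. We have $a\ne b$, since otherwise $x_j$ would be left-repeating. Thus
$$p=w_0\,a^g\,b^h\,z,\qquad p'=w_0\,a^g\,b^{h'}a^{g'}\,b^h\,z,$$
with $1\le g'\le g$ and $1\le h'\le h$.

In $m$, replace every pair $ab$ of consecutive complete syllables by $abab$. These pairs do not overlap, because $a\ne b$. In the resulting word, every such pair is followed by $aR$ or preceded by $b$. By (∗), that word contains $p$. Consider the pair $ab$ inside an occurrence of $p$.

- If the pair is followed by $aR$, then $h=1$ and $z$ is a prefix of $a$. So $p$ is a prefix of $p'$.
- If the pair is preceded by $b$, then $g=1$ and $w_0$ is a suffix of $b$. So $p$ is a suffix of $p'$.

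Both cases contradict the choice of $p'$. ∎

### A.2 Proof of Lemma 2

By the Repeating Lemma, $p$ is repeating. No complete $S$-syllable of $p$ has a repeated letter. Otherwise, it would contain a complete syllable for another letter, which is $S$-free but has an occurrence of $S$ on each side. That syllable would be neither left-repeating nor right-repeating.

*Item 1.* Suppose that $p=uSvSw$ is not a prefix of $uSvSvSw$. The first $S$-syllable $x$ of $Sv$ is then not right-repeating, and so it is left-repeating. Thus $uxS$ has period $|x|$, while $p$ does not. The prefix $a$ of $p$ of length $|x|$ is a rotation of $x$ and is followed by $R$. It has no repeated letter, so it is the first $R$-syllable of $p$. Since $p$ does not have period $|a|$, it is not a prefix of a power of $a$.

*Item 2.* Write $p=u\alpha\beta Sw$, where $\alpha\ne\beta$ are $S$-syllables and $Sw$ is not a prefix of $\alpha$. The occurrence $\alpha$ is not right-repeating, and $\beta$ is not left-repeating. Hence $u$ is a suffix of a power of $\alpha$, and $Sw$ is a prefix of a power of $\beta$. In particular, $\alpha S$ is not a prefix of $Sw$. So $Sw$ and $\alpha S$ are not comparable.

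By $\mathcal C_3$, the word $p$ occurs in $u\alpha\beta\alpha\beta Sw$. The latter word has exactly two pairs $\alpha\beta$ of consecutive complete syllables, and the pair in $p$ must align with one of them. Alignment with the first would make $Sw$ comparable with $\alpha S$. So it aligns with the second, and $u$ is a suffix of $u\alpha\beta$.

If $u$ contained $S$, its last $S$-syllable would equal both $\alpha$ and $\beta$. Hence $u$ is $S$-free, and it is a proper suffix of both words. Write $\alpha=\alpha'u$ and $\beta=\beta'u$, and put
$$a=u\alpha',\qquad b=u\beta',\qquad c=uSw.$$
Then $p=abc$. The words $a$ and $b$ are distinct rotations of $\alpha$ and $\beta$, respectively. They have no repeated letters and start with $uS$, so they are $R$-syllables.

The word $c$ is a nonempty prefix of a power of $b$. Therefore it starts with $R$, and $aR$ is not a prefix of it. If $c$ were a prefix of $aR$, it would be a prefix of $auS=u\alpha S$, making $Sw$ comparable with $\alpha S$. Thus $c$ and $aR$ are not comparable.

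Finally, suppose that $b$ is a prefix of $a$, say $a=bw'$ with $w'$ nonempty. As $c$ is not a prefix of $aR$, it is longer than $b$. Then $p=bw'bby$ for a nonempty prefix $y$ of a power of $b$, and so $p$ is exceptional. ∎
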